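# Honest confidence bands for smooth nonlinear dimension reduction in regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $(X,Y)$ take values in $\mathscr X\times\mathbb R$, where $\mathscr X$ is the unit ball of $\mathbb R^p$ and $X$ has a known density bounded above and below. Suppose that $r(x):=\mathbb E(Y|X=x)$ equals $g\circ h$ for an unknown $\beta$-Hölder link $g:\mathbb R^d\to\mathbb R$ and an unknown $\gamma$-Hölder reduction $h:\mathscr X\to\mathbb R^d$, with $d<p$, $\beta>1$ and $\gamma>\max(\beta p/d,\,2\beta-2)$. The minimax rate is that of a $d$-dimensional problem in $\mathbb L^2$, but it is polynomially slower in the uniform norm.

We show that, at the regular points of $h$, this loss comes from an exceptional set of links. We construct, in time polynomial in the sample size $n$, a confidence band that is valid for every pair $(g,h)$. For almost every link, in the sense of prevalence, and for every $h$, its width is of order $(\ln n/n)^{\beta/(2\beta+d)}$ away from the boundary and from the points where the Jacobian of $h$ degenerates. For $d=1$ this holds for every link, at interior points where $\nabla r$ is bounded away from zero. Knowing $h$ would not give a better order. In these cases the method also recovers $d$ and the local level sets of $h$.

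**Index Terms** – Regression estimation, nonlinear dimension reduction, composite functions, honest confidence bands, prevalence.

**AMS Classification** – 62G08, 62G15, 62H12.

## 1 Introduction

In regression one estimates the function $r(x):=\mathbb E(Y|X=x)$ from $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with $X\in\mathbb R^p$. If $r$ is only known to be $\beta$-Hölder, the optimal rate $n^{-\beta/(2\beta+p)}$ deteriorates quickly with $p$. Dimension reduction assumes that

$$r=g\circ h,\tag{1.1}$$

where the *reduction* $h$ has few coordinates and the *link* $g$ is $\beta$-Hölder.

Paris (2014) studied (1.1) for general classes of nonlinear reductions. He called the least possible number $d$ of coordinates the *reduced dimension*, and obtained the $\mathbb L^2$ rate $n^{-\beta/(2\beta+d)}$, up to a logarithm, under an entropy condition. For $\gamma$-Hölder reductions that condition reads $\gamma\ge\beta p/d$. He also estimated $d$, assuming a positive $\mathbb L^2$ gap $\Delta$ between $r$ and the model with $d-1$ coordinates. Other integrated risk bounds for composite functions are due to Horowitz and Mammen (2007), Baraud and Birgé (2014) and Schmidt-Hieber (2020). Their estimates rest on exhaustive search or non-convex minimization. Efficient methods exist for particular nonlinear reductions (see Wu and Maggioni, 2026).

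An integrated bound gives no guarantee at a given point. One would like an *honest confidence band*, that is, random intervals $\mathscr B(x)$ such that

$$\inf_P\ \mathbb P\big(r(x)\in\mathscr B(x)\text{ for all }x\big)\ge1-\alpha,\tag{1.2}$$

where $P$ ranges over the whole model, and whose length depends on $d$ only.

For linear reductions, pointwise estimation at the $d$-dimensional rate costs only a logarithm (Goldenshluger and Lepski, 2009; see Serdyukova, 2026, for lower bounds). For nonlinear reductions there is an obstruction. Juditsky, Lepski and Tsybakov (2009) proved, for $d=1$ in white noise, that the uniform risk is at least of order

$$(\ln n/n)^{\beta/(2\beta+1+(p-1)/\gamma)},\tag{1.3}$$

and they found the optimal uniform rates for $\beta,\gamma\le2$. Thus the ambient dimension returns when the loss is local.

We show that this obstruction is exceptional, and that the data can certify its absence. Our results assume $\beta>1$, a known design density and a sufficiently smooth reduction.

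- We introduce a *local gap*, a pointwise counterpart of $\Delta$. We construct a band that is honest over the whole model and has the $d$-dimensional width at each regular point of $h$ where this gap is not too small (Theorem 3.1).
- The gap condition holds for almost every link, simultaneously for all reductions (Theorem 3.2). When $d=1$ it holds for every link wherever $\nabla r\neq0$.
- The resulting width is optimal at each such function. If the link locally ignores one of its variables, near a regular value of $h$, every honest band is polynomially wider (Theorem 3.4).

The band is therefore narrower, by a power of $n$, than the minimax risk of the model over which it is honest. This cannot happen at interior points of a Hölder ball (Low, 1997). Giné and Nickl (2010) and Hoffmann and Nickl (2011) obtain adaptive bands by giving up coverage on an exceptional set, whereas here only the width is affected. Honest intervals that adapt to the individual function are known under shape constraints (Dümbgen, 2003; Cai, Low and Xia, 2013).

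The method compares a small patch of the data around $x$ with polynomial deformations of other patches. Moving a patch along a level set of $h$ leaves $r$ unchanged. Conversely, when the local gap is large enough, a chain of matching patches cannot drift away from that level set. We may then average a second sample over all the patches that have been reached. Averaging similar patches is the idea of non-local means (Buades, Coll and Morel, 2005). Reading a reduction from gradients is classical in the linear case (Hristache *et al.*, 2001; Dalalyan *et al.*, 2008), and is used for nonlinear features by Bigoni *et al.* (2022).

Section 2 defines the model and the local gap. Section 3 treats a given number of coordinates, and Section 4 an unknown one. The proofs are in Section 5, and Appendix A lists the standard facts that they use.

## 2 Definition of the model

We write $\mathbf B(x,s)$ for a closed Euclidean ball and $\mathbf B(s):=\mathbf B(0,s)$. Let $\mathscr X:=\mathbf B(1)\subset\mathbb R^p$ and $\mathscr X_\sigma:=\mathbf B(1-\sigma)$.

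Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. The norm $\|f\|_\beta$ is the largest uniform norm of a derivative of order at most $\lfloor\beta\rfloor$, plus the largest $(\beta-\lfloor\beta\rfloor)$-Hölder constant of a derivative of order $\lfloor\beta\rfloor$. For vector-valued maps we take the maximum over coordinates.

Fix $L>0$ and $1<\beta<\gamma$. For $1\le\ell\le p$, set

$$\mathscr G_\ell:=\{g:\mathbb R^\ell\to\mathbb R:\|g\|_\beta\le L\},\qquad \mathscr H_\ell:=\{h:\mathscr X\to\mathbb R^\ell:\|h\|_\gamma\le L\},$$

and $\mathscr F_\ell:=\mathscr G_\ell\circ\mathscr H_\ell$. These classes increase with $\ell$, and the reduced dimension is $d:=\min\{\ell:r\in\mathscr F_\ell\}$.

**Class $\mathscr D_\ell$ of distributions.** Fix $\tau>0$, $B>1$ and a distribution $\mu$ on $\mathscr X$ whose density $\varphi$ is bounded above and away from zero. The class $\mathscr D_\ell$ consists of the laws of $(X,Y)$ such that $X\sim\mu$, $r\in\mathscr F_\ell$ and

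$$\mathbb E\big(e^{\tau|Y-r(X)|}\,\big|\,X\big)\le B.\tag{2.1}$$

The model contains no rank or identifiability assumption. The next two notions serve only to describe where the band is narrow.

**Regular points.** For $h\in\mathscr H_\ell$ and $0<\sigma<1$, let $\mathscr X_\sigma(h)$ be the set of $x\in\mathscr X_\sigma$ at which the $\ell$ singular values of the Jacobian $Dh(x)$ are at least $\sigma$.

**Local gap.** For $\mathbf B(x,s)\subset\mathscr X$, define

$$\Delta_\ell(x,s):=\max_{I\subset\{1,\dots,p\},\,|I|=\ell}\ \inf_Z\ \sup_{y\in\mathbf B(x,s)}\Big|\sum_{i\in I}Z_i(y)\,\partial_ir(y)\Big|.\tag{2.2}$$

The infimum is over polynomial maps $Z:\mathbb R^p\to\mathbb R^I$ of degree at most $p\lfloor\gamma\rfloor$ with $\sup_{\mathbf B(x,s)}\|Z\|=1$.

The gap depends on $r$ alone. In a linear multi-index model, the dimension is the number of partial derivatives of $r$ that are independent over the constants. Definition (2.2) measures their independence over polynomials. By Lemma 5.2, $\Delta_\ell(x,s)=O(s^{\gamma-1})$ whenever $r\in\mathscr F_{\ell-1}$.

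## 3 Non adaptive case

Fix $\ell\in\{1,\dots,p\}$, $\sigma\in(0,1)$ and $\theta\ge1$ such that

$$\gamma>\theta\beta_*,\qquad\text{where }\beta_*:=\max(\beta,\,2\beta-2).\tag{3.1}$$

We use the sequences

$$\rho:=\Big(\frac{\ln n}n\Big)^{\frac1{2\gamma+\theta p}},\qquad a:=\rho^\theta,\qquad \xi:=\rho^\gamma,\qquad\lambda:=a^{\beta-1}\ln n,$$

$$t:=\Big(\frac{\ln n}n\Big)^{\frac1{2\beta+\ell}},\qquad\upsilon_{n,\ell}:=t^\beta .$$

Let $K$ be a smooth kernel supported in $\mathbf B(1)$, with integral one and vanishing moments of orders $1,\dots,2\lfloor\gamma\rfloor$. Put $K_s:=s^{-p}K(\cdot/s)$ and $S_sf(y):=\int f(z)K_s(z-y)\,dz$.

Split the sample into two halves. Let $\Lambda_j(\psi)$ be the mean of $Y_i\psi(X_i)/\varphi(X_i)$ over the $j$-th half, an unbiased estimate of $\int r\psi$. Let $\mathbb G:=n^{-1}\mathbb Z^p$. For each $x\in\mathbb G\cap\mathscr X_\sigma$ we carry out three steps, in which $M$, $C_1$ and $C_2$ are constants.

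**Step 1: certification.** Estimate $\nabla r(y)$ by $-\Lambda_1((\nabla K_a)(\cdot-y))$. Insert this estimate in (2.2) with $s=\rho$, restricting $y$ to $\mathbb G$ and $Z$ to a $1/n$-net of polynomial size for the uniform norm on the ball. Call the result $\hat\Delta_\ell(x)$. The point $x$ is *$\ell$-certified* if $\hat\Delta_\ell(x)\ge2\lambda$.

**Step 2: matching.** Let $\mathscr T$ be the set of polynomial maps $T:\mathbb R^p\to\mathbb R^p$ of degree at most $\lfloor\gamma\rfloor$, with coefficients in $n^{-1}\mathbb Z\cap[-M,M]$, such that

$$T(0)\in\mathscr X_{\sigma/2},\qquad\|DT(0)\|\le M,\qquad\|DT(0)^{-1}\|\le M.$$

It contains the translation $T_x:y\mapsto x+y$. For large $n$, each $T\in\mathscr T$ maps $\mathbf B(2\rho)$ into $\mathscr X$ and is $2M$-bi-Lipschitz there. For $y\in\mathbf B(\rho)$ and $s\le\rho$, define a weight supported in $T(\mathbf B(y,s))$ by

$$\psi_{T,y,s}(T(z)):=K_s(z-y)/|\det DT(z)|,\qquad z\in\mathbf B(y,s).$$

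Then $\int r\psi_{T,y,s}=S_s(r\circ T)(y)$. We say that $T$ *matches* $x$ if

$$\max_{y\in\mathbb G\cap\mathbf B(\rho)}\big|\Lambda_1(\psi_{T,y,a})-\Lambda_1(\psi_{T_x,y,a})\big|\le C_1\xi.\tag{3.2}$$

Two maps are *adjacent* if their corresponding coefficients differ by at most $1/n$. Let $\mathscr T(x)$ be the connected component of $T_x$ among the maps that match $x$.

**Step 3: averaging.** Choose greedily a maximal family $T_1,\dots,T_N$ in $\mathscr T(x)$ whose centres $T_i(0)$ are more than $4Mt$ apart. With $v:=\ln n/(nNt^p)$, set

$$\hat r_\ell(x):=\frac1N\sum_{i=1}^N\Lambda_2(\psi_{T_i,0,t}),\qquad\hat w_\ell(x):=C_2\big(t^\beta+\xi+\sqrt v+v\big).\tag{3.3}$$

If $x$ is not $\ell$-certified, set instead $\hat r_\ell(x):=0$ and $\hat w_\ell(x):=L$. We use the same trivial values outside $\mathscr X_\sigma$. At a general $x\in\mathscr X_\sigma$ we use the values at the grid point $\bar x$ obtained by rounding each coordinate towards zero. The band is $\hat r_\ell\pm\hat w_\ell$.

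Each step enumerates $n^{O(1)}$ objects, and a map $T$ is inverted to any polynomial precision by $O(\ln n)$ iterations of a contraction. For fixed parameters the running time is therefore polynomial in $n$. Its degree is large, and we make no claim of practicality.

**Theorem 3.1.** *Suppose that $\beta>1$ and that (3.1) holds. There are constants $M,C_1,C_2,C,n_0$, depending only on the parameters of the model and on $\sigma,\theta$, with the following property. For all $n\ge n_0$ and all $P\in\mathscr D_\ell$, where $r=g\circ h$ with $g\in\mathscr G_\ell$ and $h\in\mathscr H_\ell$, with probability at least $1-1/n$:*

*(i) $|\hat r_\ell(x)-r(x)|\le\hat w_\ell(x)$ for all $x\in\mathscr X$;*

*(ii) for all $x\in\mathscr X_\sigma(h)$ such that $\Delta_\ell(x,\rho)\ge3\lambda$,*

$$\hat w_\ell(x)\le C\Big\{\Big(\frac{\ln n}n\Big)^{\frac\beta{2\beta+\ell}}+\Big(\frac{\ln n}n\Big)^{\frac\gamma{2\gamma+\theta p}}\Big\}.\tag{3.4}$$

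The first term of (3.4) is $\upsilon_{n,\ell}$, and it dominates when $\gamma\ge\theta\beta p/\ell$. The condition in (ii) holds for large $n$ as soon as $\Delta_\ell(x,s)\ge s^\nu$ for small $s$, with $\nu<\theta(\beta-1)$. A smoother reduction permits a larger $\theta$, and hence a smaller gap.

We next show that the gap condition is typical. Following Hunt, Sauer and Yorke (1992), a Borel subset $\mathscr R$ of a Banach space is *prevalent* if there is a random element $W$, with values in a compact set, such that $g_0+W\in\mathscr R$ almost surely for every $g_0$. Prevalent sets are dense. In finite dimension they are the sets of full Lebesgue measure.

**Theorem 3.2.** *Suppose that $1<\beta<\gamma$. There is a prevalent set $\mathscr R_\ell$ in the space of $\beta$-Hölder functions on $\mathbb R^\ell$ with the following property. For $g\in\mathscr R_\ell$ and $\sigma\in(0,1)$ there are $c,s_0>0$ such that, for all $h\in\mathscr H_\ell$, the function $r=g\circ h$ satisfies*

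$$\Delta_\ell(x,s)\ge c\,s^{\beta-1}\big(\ln(1/s)\big)^{1-3\beta}\qquad\text{for all }x\in\mathscr X_\sigma(h),\ s\le s_0.$$

**Corollary 3.3.** *Suppose that $\beta>1$ and let $P\in\mathscr D_\ell$ with $r=g\circ h$.*

*(a) If $\gamma>\max(\beta p/\ell,\,2\beta-2)$, choose $\theta>1$ with $\gamma>\theta\max(\beta p/\ell,\,2\beta-2)$. If $g\in\mathscr R_\ell$, then for $n\ge n_0(g)$, with probability at least $1-1/n$,*

$$\sup_{\mathscr X_\sigma(h)}|\hat r_\ell-r|\le\sup_{\mathscr X_\sigma(h)}\hat w_\ell\le C\upsilon_{n,\ell}.$$

*(b) If $\ell=1$ and $\gamma>\beta_*$, choose $\theta=1$. Then for $n\ge n_0$ and every link, with probability at least $1-1/n$, bound (3.4) holds at all $x\in\mathscr X_\sigma$ with $\|\nabla r(x)\|\ge L\sigma$.*

Part (a) combines the two theorems. In part (b), $\|\nabla r\|\le L\|\nabla h\|$ gives $x\in\mathscr X_\sigma(h)$. Moreover one partial derivative of $r$ stays above $L\sigma/(2\sqrt p)$ in absolute value on $\mathbf B(x,\rho)$, so $\Delta_1(x,\rho)\ge L\sigma/(2\sqrt p)$. In this range of smoothness, the slow rate (1.3) is therefore confined to neighbourhoods of the points where $\nabla r$ is small.

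We turn to lower bounds. They hold at an individual function $r$. Fix $\varsigma>0$ so small that $\mathscr N(0,\varsigma^2)$ noise satisfies (2.1), and let $|\mathscr B(x)|$ denote the length of $\mathscr B(x)$.

**Theorem 3.4.** *Suppose that $1<\beta<\gamma$. Let $r=g\circ h\in\mathscr F_\ell$ with $\|g\|_\beta<L$ and $\|h\|_\gamma<L$, and let $Y-r(X)$ be $\mathscr N(0,\varsigma^2)$ and independent of $X$. Let $x$ be an interior point where $Dh(x)$ has rank $\ell$, and let $U$ be a neighbourhood of $x$. There is $c>0$ such that, for large $n$, every band $\mathscr B$ with coverage at least $2/3$ over $\mathscr D_\ell$ satisfies the following.*

*(i) $\mathbb E\sup_U|\mathscr B|\ge c\,\upsilon_{n,\ell}$, even if coverage is required only for the given $h$. If $\nabla r(x)\ne0$, then also $\mathbb E\sup_U|\mathscr B|\ge c(\ln n/n)^{\gamma/(2\gamma+p)}$.*

*(ii) Suppose that $\ell<p$, that $Dh$ has rank $\ell$ on the whole level set $\{h=h(x)\}$, and that $g$ does not depend on its last variable near $h(x)$. Then, with $\kappa:=1/(9\lfloor\gamma\rfloor+9)$,*

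$$\mathbb E|\mathscr B(x)|\ge c\,n^{-\beta/(2\beta+\ell+\kappa)}.$$

*(iii) If $\ell<p$ and the coverage holds over $\mathscr D_{\ell+1}$, then*

$$\mathbb E|\mathscr B(x)|\ge c\,n^{-\beta/(2\beta+(p+\ell)/2)}.$$

By (i), both widths in Corollary 3.3 are optimal, including the logarithms. By (ii), some local condition on the link is necessary, however large the global gap $\Delta$ may be.

An estimate with uniform risk at most $R$ gives a band of length $6R$ and coverage $2/3$. So (ii) also shows that the minimax uniform risk over $\mathscr D_\ell$ exceeds $\upsilon_{n,\ell}$ by a power of $n$ when $\ell<p$. The difference can be large. For $p=20$, $\ell=2$, $\beta=2$ and $\gamma=21$, part (iii) applied to a function in $\mathscr F_1$ shows that this risk is at least of order $n^{-4/29}$. The width in Corollary 3.3(a) is $(\ln n/n)^{1/3}$.

**Remark 3.5.** The density may be replaced by an independent estimate $\tilde\varphi$ with $|\varphi/\tilde\varphi-1|\le C\xi$ on $\mathscr X_{\sigma/4}$. This adds a bias of at most $C\xi\|\psi\|_1$ to $\Lambda_j(\psi)$ and changes only the constants. A kernel estimate has this accuracy with high probability when $\varphi$ is $\gamma$-Hölder. We do not treat unknown non-smooth densities or the range $\beta\le1$.

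## 4 Dimension adaptivity

We now assume only that $P\in\mathscr D_p$. Let $\hat d$ be the largest $\ell$ for which some grid point is $\ell$-certified, with $\hat d:=1$ if there is none. We estimate the level set of the reduction through $x$ by

$$\hat{\mathscr S}(x):=\{T(0):T\in\mathscr T(\bar x)\}.$$

**Theorem 4.1.** *Suppose that $\beta>1$ and that (3.1) holds. Let $P\in\mathscr D_p$ have reduced dimension $d$, and write $r=g\circ h$ with $g\in\mathscr G_d$ and $h\in\mathscr H_d$. Put*

$$\mathscr A_n:=\{x\in\mathscr X_\sigma(h):\Delta_d(x,\rho)\ge3\lambda\}.$$

*There are constants $c,C,n_0$, independent of $P$, such that for $n\ge n_0$, with probability at least $1-1/n$:*

*(i) $\hat d\le d$, and $\hat d=d$ if $\mathscr A_n\neq\emptyset$;*

*(ii) $|\hat r_{\hat d}(x)-r(x)|\le C(\upsilon_{n,d}+\xi)$ for all $x\in\mathscr A_n$;*

*(iii) for all $x\in\mathscr A_n$, every $z\in\hat{\mathscr S}(x)$ satisfies $\|h(z)-h(x)\|\le C\rho^{\gamma-\theta(\beta-1)}$, and every $z\in\mathbf B(x,c)$ with $h(z)=h(x)$ lies within $C/n$ of $\hat{\mathscr S}(x)$.*

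Suppose that $g\in\mathscr R_\ell\cap\mathscr G_\ell$ and $\mathscr X_\sigma(h)\neq\emptyset$. Theorem 3.2 and Lemma 5.2 then show that $g\circ h$ has reduced dimension exactly $\ell$. For $\theta>1$ and large $n$ we also have $\mathscr A_n=\mathscr X_\sigma(h)$. For almost every link, a single real response thus identifies the number of nonlinear features and their local level sets.

For confidence bands, adaptation to $d$ needs an assumption. By Theorem 3.4(iii), allowing one extra feature raises the effective dimension from $d$ to at least $(p+d)/2$. The gap condition of Paris (2014) removes this difficulty. Let $\Delta:=\inf_{f\in\mathscr F_{d-1}}\|f-r\|^2_\mu$, where $\|\cdot\|_\mu$ is the $\mathbb L^2(\mu)$ norm and $\Delta:=+\infty$ if $d=1$. For $\underline\delta>0$, let $\mathscr D(\underline\delta):=\{P\in\mathscr D_p:\Delta\ge\underline\delta\}$.

**Corollary 4.2.** *Under the conditions of Theorem 4.1, there is an estimate $\check d$ such that the following holds with probability tending to one, uniformly over $\mathscr D(\underline\delta)$. The band $\hat r_{\check d}\pm\hat w_{\check d}$ contains $r$, and $\hat w_{\check d}\le C(\upsilon_{n,d}+\xi)$ on $\mathscr A_n$.*

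No claim is made about the cost of computing $\check d$.

## 5 Proofs

Throughout, $n$ is large and $c,C$ are positive constants that may change from line to line. In Sections 5.1 and 5.4 they do not depend on $P$ or on $x$. We write $\|\cdot\|_{\mathbf B}$ for the uniform norm on a ball $\mathbf B$, and $D_Ih$ for the square matrix formed by the columns of $Dh$ indexed by $I$.

### 5.1 Proof of Theorem 3.1

The definitions and (3.1) give

$$\xi^2=\frac{\ln n}{na^p},\qquad\frac1n\le\xi=o(a^{\beta_*}),\qquad\rho^{\gamma-1}\le\frac\xi a\le a^{\beta-1},\qquad\frac1n\le t\le\rho.\tag{5.1}$$

The constants are chosen in the order $M$, $C_1$, $C_2$.

**Lemma 5.1.** *For $P\in\mathscr D_p$ there is an event $\Omega$, determined by the first half of the sample and of probability at least $1-1/(2n)$, on which*

$$|\Lambda_1(\psi_{T,y,a})-S_a(r\circ T)(y)|\le C\xi\qquad\text{for all }T\in\mathscr T,\ y\in\mathbb G\cap\mathbf B(\rho),\tag{5.2}$$

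$$|\hat\Delta_\ell(\bar x)-\Delta_\ell(x,\rho)|\le Ca^{\beta-1}\qquad\text{for all }\ell\text{ and all }x\in\mathscr X_\sigma.\tag{5.3}$$

**Proof –** The weights $\psi_{T,y,a}$ and $a(\partial_iK_a)(\cdot-y)$ have $\mathbb L^1$ norm at most $C$ and uniform norm at most $Ca^{-p}$. There are $n^{O(1)}$ of them. By (A4) and (5.1), all the corresponding statistics are within $C\xi$ of their means with the stated probability. This gives (5.2).

Since $\nabla r$ is $(\beta-1)$-Hölder, the gradient estimate has error at most $C\xi/a+Ca^{\beta-1}\le Ca^{\beta-1}$ on the grid. Moving a point by $C/n\le Ca^\beta$ changes $\nabla r$ by at most $Ca^{\beta-1}$. By (A3), it changes a normalized $Z$ by at most $C/(n\rho)\le Ca^{\beta-1}$. The net of maps $Z$ adds an error of at most $C/n$. Translating $Z$ from $\bar x$ to $x$, we obtain (5.3). □

The next lemma transfers the gap from $r$ to the link. It requires no lower bound on the Jacobian of $h$, and this is what makes the band valid over the whole model.

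**Lemma 5.2.** *Let $r=g\circ h$ with $g\in\mathscr G_\ell$ and $h\in\mathscr H_\ell$, and let $\mathbf B:=\mathbf B(x,s)\subset\mathscr X$. Every non-zero polynomial map $E:\mathbb R^p\to\mathbb R^\ell$ of degree at most $\lfloor\gamma\rfloor$ satisfies*

$$\Delta_\ell(x,s)\le C\,\frac{\|\langle(\nabla g)\circ h,E\rangle\|_{\mathbf B}}{\|E\|_{\mathbf B}}+Cs^{\gamma-1}.$$

*In particular, $\Delta_\ell(x,s)\le Cs^{\gamma-1}$ if $r\in\mathscr F_{\ell-1}$.*

**Proof –** Let $I$ attain the maximum in (2.2). Let $A$ be the Taylor polynomial of $D_Ih$ at $x$ of degree $\lfloor\gamma\rfloor-1$, so that $\|A-D_Ih\|_{\mathbf B}\le Cs^{\gamma-1}$. Adding an arbitrarily small multiple of the identity, we may assume that the polynomial $J:=\det A$ is non-zero.

Put $Z:=\operatorname{adj}(A)E$, where $\operatorname{adj}$ denotes the adjugate matrix. Then $Z$ has degree at most $p\lfloor\gamma\rfloor$ and $AZ=JE$. By (A3),

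$$0<\|J\|_{\mathbf B}\|E\|_{\mathbf B}\le C\|JE\|_{\mathbf B}\le C\|Z\|_{\mathbf B}.$$

The chain rule gives $\sum_{i\in I}Z_i\partial_ir=\langle(\nabla g)\circ h,(D_Ih)Z\rangle$. Hence

$$\Delta_\ell(x,s)\|Z\|_{\mathbf B}\le\|J\|_{\mathbf B}\,\|\langle(\nabla g)\circ h,E\rangle\|_{\mathbf B}+Cs^{\gamma-1}\|Z\|_{\mathbf B},$$

and we divide by $\|Z\|_{\mathbf B}$. If $r\in\mathscr F_{\ell-1}$, take a link that ignores its last variable and $E=(0,\dots,0,1)$. □

**Lemma 5.3.** *Let $r=g\circ h$ be as in Theorem 3.1. On $\Omega$, if the grid point $x$ is $\ell$-certified, then every $T\in\mathscr T(x)$ satisfies*

$$\|r\circ T-r\circ T_x\|_{\mathbf B(\rho)}\le C\xi\qquad\text{and}\qquad\|h(T(0))-h(x)\|\le\xi a^{1-\beta}.$$

**Proof –** Put $H:=h\circ T_x$. For $T\in\mathscr T$, let $E$ be the Taylor polynomial of $h\circ T-H$ at $0$ of degree $\lfloor\gamma\rfloor$, and set $\eta=\eta(T):=\|E\|_{\mathbf B(\rho)}$. By (A1) and (A3), the coefficients of $E$ are bounded and

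$$\|h\circ T-H-E\|_{\mathbf B(2\rho)}\le C\xi,\qquad\|E\|_{\mathbf B(2\rho)}\le C\eta.\tag{5.4}$$

Define

$$F:=g(H+E)-g(H)=\langle\Gamma,E\rangle,\qquad\Gamma:=\int_0^1\nabla g(H+uE)\,du.$$

As $g$ is Lipschitz, $F$ is within $C\xi$ of $r\circ T-r\circ T_x$ on $\mathbf B(2\rho)$.

*A pointwise bound for matching maps.* Suppose that $T$ matches $x$. By (3.2) and (5.2), $|S_aF|\le C\xi$ on $\mathbb G\cap\mathbf B(\rho)$. The function $S_aF$ is $C$-Lipschitz, so this bound extends to $\mathbf B(\rho)$.

By (A1), $\Gamma$ has bounded $(\beta-1)$-Hölder norm. On each ball $\mathbf B(y,a)$ with $y\in\mathbf B(\rho)$, replace $\Gamma$ by its Taylor polynomial at $y$. This approximates $F$ within $Ca^{\beta-1}\eta$ by a polynomial of degree at most $2\lfloor\gamma\rfloor$, which $S_a$ reproduces. Therefore

$$\|F\|_{\mathbf B(\rho)}\le C\big(\xi+a^{\beta-1}\eta\big).\tag{5.5}$$

*A forbidden range of displacements.* Put $\eta_0:=\xi a^{1-\beta}$ and $\eta_1:=a^{\max(1,\beta-1)}$. By (5.1), $\eta_0/\eta_1=\xi/a^{\beta_*}\to0$.

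Suppose that $T$ matches $x$ and that $0<\eta\le\eta_1$. Then

$$\|\Gamma-(\nabla g)\circ H\|_{\mathbf B(\rho)}\le C\eta^{\min(1,\beta-1)}\le Ca^{\beta-1}.$$

So $\langle(\nabla g)\circ H,E\rangle$ also obeys the bound (5.5). Certification and (5.3) give $\Delta_\ell(x,\rho)\ge\lambda$. Lemma 5.2 and (5.1) now yield

$$\lambda\eta\le C\big(\xi+a^{\beta-1}\eta\big).$$

Since $\lambda=a^{\beta-1}\ln n$, this forces $\eta\le\eta_0$ for large $n$. Thus no matching map has $\eta(T)\in(\eta_0,\eta_1]$.

*Connectedness.* If $T$ and $T'$ are adjacent, then $\|h\circ T-h\circ T'\|_{\mathbf B(\rho)}\le C/n$. By (5.4),

$$|\eta(T)-\eta(T')|\le C\xi\le C\eta_0<\eta_1-\eta_0.$$

We have $\eta(T_x)=0$, so a path of matching maps starting at $T_x$ cannot cross the forbidden range. Hence $\eta\le\eta_0$ on $\mathscr T(x)$. The first claim follows from (5.5), and the second from $E(0)=h(T(0))-h(x)$. □

**Lemma 5.4.** *If $M$ and $C_1$ are large enough, the following holds on $\Omega$ for every $x\in\mathscr X_\sigma(h)$. The number $N$ of maps chosen at $\bar x$ is at least $ct^{\ell-p}$, and every $z\in\mathbf B(x,c)$ with $h(z)=h(x)$ lies within $C/n$ of $\hat{\mathscr S}(x)$.*

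**Proof –** Let $\Pi$ be the orthogonal projection onto $V:=\ker Dh(\bar x)$, a space of dimension $p-\ell$. The map $\Phi:=(h,\Pi)$ satisfies $\|D\Phi(\bar x)^{-1}\|\le2/\sigma$. By (A2) it has a local inverse $\Psi$, defined on a ball of fixed radius around $\Phi(\bar x)$, with values in $\mathbf B(\bar x,\sigma/4)$ and bounded $\gamma$-Hölder norm.

For $w\in V$ with $\|w\|\le c$ and $y\in\mathbf B(2\rho)$, set

$$\Theta_w(y):=\Psi\big(\Phi(\bar x+y)+(0,w)\big).$$

Then $h\circ\Theta_w=h\circ T_{\bar x}$, $\Theta_0=T_{\bar x}$ and $\Pi\Theta_w(0)=\Pi\bar x+w$. The $\gamma$-Hölder norm of $\Theta_w$ and the norm of $D\Theta_w(0)^{-1}$ are bounded independently of $M$.

Let $T^w$ be the Taylor polynomial of $\Theta_w$ at $0$, with its coefficients rounded down to multiples of $1/n$. For $M$ large, $T^w\in\mathscr T$. Moreover $\|T^w-\Theta_w\|_{\mathbf B(2\rho)}\le C\xi$, so that $\|r\circ T^w-r\circ T_{\bar x}\|_{\mathbf B(2\rho)}\le C\xi$. By (5.2), $T^w$ matches $\bar x$ once $C_1$ is large enough.

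The Taylor coefficients of $\Theta_w$ are continuous in $w$. A fine subdivision of the segment $[0,w]$ therefore gives a path of adjacent matching maps from $T_{\bar x}$ to $T^w$. Thus $T^w\in\mathscr T(\bar x)$.

By maximality in Step 3, the $N$ balls of radius $4Mt+C/n\le Ct$ centred at the points $\Pi T_i(0)$ cover a ball of radius $c$ in $V$. Hence $N\ge ct^{\ell-p}$.

Finally, let $z$ be close enough to $x$ with $h(z)=h(x)$, and put $w:=\Pi(z-\bar x)$. Then $z=\Psi(h(x),\Pi z)$ and $\Theta_w(0)=\Psi(h(\bar x),\Pi z)$. It follows that $\|z-T^w(0)\|\le C/n$. □

**Proof of Theorem 3.1.** Condition on the first half of the sample. At a grid point, the sets $T_i(\mathbf B(t))$ are disjoint. The weight $\psi:=N^{-1}\sum_i\psi_{T_i,0,t}$ therefore satisfies $\|\psi\|_1\le C$ and $\|\psi\|_\infty\le C/(Nt^p)$. By (A4), with conditional probability at least $1-1/(2n)$,

$$\Big|\Lambda_2(\psi)-\int r\psi\Big|\le C(\sqrt v+v)$$

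at all grid points simultaneously. We work on the intersection of this event with $\Omega$.

Where the band is trivial, (i) holds because $|r|\le L$. If $\bar x$ is certified, Lemma 5.3 and $t\le\rho$ give

$$\Big|\int r\psi-S_tr(\bar x)\Big|\le\max_i\big|S_t(r\circ T_i-r\circ T_{\bar x})(0)\big|\le C\xi.$$

Since $r$ is $\beta$-Hölder, $|S_tr(\bar x)-r(x)|\le C(t^\beta+1/n)$. This proves (i) for $C_2$ large enough.

Under the conditions of (ii), $\bar x$ is certified by (5.3). Lemma 5.4 gives $v\le C\ln n/(nt^\ell)=Ct^{2\beta}$. Inserting this in (3.3) proves (3.4). □

### 5.2 Proof of Theorem 3.2

Put $\omega(s):=s^{\beta-1}(\ln(1/s))^{1-3\beta}$. Let $\mathscr R_\ell$ be the set of $\beta$-Hölder functions $g$ with the following property. For every integer $m$ there are $c,s_0>0$ such that

$$\|\langle\nabla g,E\rangle\|_{\mathbf B(u,s)}\ge c\,\omega(s)\,\|E\|_{\mathbf B(u,s)}\tag{5.6}$$

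for all $u\in[-L,L]^\ell$, all $s\le s_0$ and all polynomial maps $E:\mathbb R^\ell\to\mathbb R^\ell$ of degree at most $m$. For fixed $m,c,s_0$ this condition is closed in $g$, so $\mathscr R_\ell$ is Borel.

From now on $\phi$ denotes, in any dimension, a smooth function with values in $[0,1]$, supported in $\mathbf B(1/3)$ and equal to $1$ near $0$.

**Lemma 5.5.** *The set $\mathscr R_\ell$ is prevalent.*

**Proof –** Let the vectors $\epsilon_{jk}$ be independent and uniform on $\{-1,1\}^\ell$, and set

$$W(u):=\sum_{j\ge1}j^{-2}2^{-j\beta}\sum_k\langle\epsilon_{jk},2^ju-k\rangle\,\phi(2^ju-k).$$

The inner sum is over $k\in\mathbb Z^\ell$ with $2^{-j}k\in[-L-1,L+1]^\ell$. Level $j$ has $\beta$-Hölder norm at most $Cj^{-2}$ and takes finitely many values, so $W$ takes values in a compact set. At the lattice point $2^{-j}k$, the gradient of level $j$ is $b_j\epsilon_{jk}$, where $b_j:=j^{-2}2^{-j(\beta-1)}$.

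Fix $g_0$ and $m$, and put $g:=g_0+W$ and $s_j:=j^32^{-j}$. Consider a lattice point $u\in2^{-j}\mathbb Z^\ell\cap[-L,L]^\ell$ and a map $E$ of degree at most $m$ with $\|E\|_{\mathbf B(u,s_j)}=1$. By (A3), $\|E\|\ge1/2$ on a sub-ball of radius $cs_j$. For large $j$, this sub-ball contains at least $j^2$ lattice points.

Condition on all levels other than $j$. The values of $\langle\nabla g,E\rangle$ at these lattice points are then independent. Changing the sign attached to the largest coordinate of $E$ changes such a value by at least $b_j/\sqrt\ell$. Each value thus has modulus at least $b_j/(2\sqrt\ell)$ with probability at least $1/2$. Hence

$$\mathbb P\Big(\|\langle\nabla g,E\rangle\|_{\mathbf B(u,s_j)}<b_j/(2\sqrt\ell)\Big)\le2^{-j^2}.$$

Let $E$ run over a $2^{-j\beta}$-net of the normalized maps. There are at most $2^{Cj}$ pairs $(u,E)$, and the error due to the net is $O(2^{-j\beta})=o(b_j)$. By the Borel–Cantelli lemma, almost surely, (5.6) holds for all large $j$, for all lattice points $u$ as above and $s=s_j$. Here we use that $b_j$ is of order $\omega(s_j)$.

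Every small ball $\mathbf B(u,s)$ with $u\in[-L,L]^\ell$ contains one of these balls with $s_j\ge cs$. By (A3), the norms of $E$ on the two balls are comparable. So (5.6) holds for all $u$ and all small $s$. We conclude by intersecting over $m$. □

**Proof of Theorem 3.2.** Let $g\in\mathscr R_\ell$, $h\in\mathscr H_\ell$ and $x\in\mathscr X_\sigma(h)$. By the Cauchy–Binet formula there is a set $I$ with $\|D_Ih(x)^{-1}\|\le C$. Let $Z$ be as in (2.2). By (A3) there is $y_0\in\mathbf B(x,s/2)$ with $\|Z(y_0)\|\ge c$.

For small $s$, apply (A2) to the restriction of $h$ to the slice $y_0+\mathbb R^I$. We obtain an inverse $\Psi$ of bounded $\gamma$-Hölder norm, which maps $\mathbf B':=\mathbf B(h(y_0),cs)$ into $\mathbf B(y_0,s/2)$. The field $\tilde E:=((D_Ih)Z)\circ\Psi$ satisfies

$$\|\tilde E(h(y_0))\|\ge c\qquad\text{and}\qquad\langle\nabla g,\tilde E\rangle=\Big(\sum_{i\in I}Z_i\partial_ir\Big)\circ\Psi\quad\text{on }\mathbf B'.$$

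Replace $D_Ih$ and $\Psi$ by their Taylor polynomials. This gives a polynomial field $E$ of bounded degree. Since $Z$ is $C/s$-Lipschitz on $\mathbf B(x,2s)$, we have $\|E-\tilde E\|_{\mathbf B'}\le Cs^{\gamma-1}$. Applying (5.6) to $E$ gives

$$\Big\|\sum_{i\in I}Z_i\partial_ir\Big\|_{\mathbf B(x,s)}\ge c\,\omega(s)-Cs^{\gamma-1}.$$

The constants do not depend on $h$, $x$ or $Z$, and the last term is negligible because $\gamma>\beta$. □

### 5.3 Proof of Theorem 3.4

We use the usual reduction to testing (Low, 1997). Let $f$ be a random function such that $r+f$ always lies in the class over which the band is honest. Suppose also that $\|f\|_\infty\le\varsigma$, and that $|f|\ge\varepsilon$ at some point of a fixed set $U'$. Let $f'$ be an independent copy of $f$. We claim that

$$\mathbb E\exp\Big(\frac{2n}{\varsigma^2}\int|ff'|\,d\mu\Big)\le\frac{10}9\quad\Longrightarrow\quad\mathbb E\sup_{U'}|\mathscr B|\ge\frac\varepsilon6.\tag{5.7}$$

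Indeed, let $P_0$ be the law of the sample under $r$, and $\bar P$ the mixture of its laws under $r+f$. Then

$$1+\chi^2(\bar P,P_0)=\mathbb E\Big(\int e^{ff'/\varsigma^2}d\mu\Big)^n.$$

As $e^z\le1+2|z|$ for $|z|\le1$, this is at most $10/9$. The total variation distance is therefore at most $1/6$. Consider the event that $\mathscr B$ contains $r$ and $\sup_{U'}|\mathscr B|<\varepsilon$. On this event $\mathscr B$ does not contain $r+f$, so its probability is at most $1/3$ under $\bar P$ and at most $1/2$ under $P_0$. Since the coverage under $P_0$ is at least $2/3$, (5.7) follows.

Below, $c_0>0$ is a small constant. The strict bounds on $\|g\|_\beta$ and $\|h\|_\gamma$ ensure that all perturbed links and reductions stay in their classes.

**Proof of (i).** The set $h(U)$ contains a ball, and hence at least $ct^{-\ell}$ disjoint balls $\mathbf B(u_j,t)$. By Markov's inequality, at least half of them have mass at most $Ct^\ell$ under the law of $h(X)$. Choose one of these uniformly and add $c_0t^\beta\phi((\cdot-u_j)/t)$ to $g$.

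The resulting functions $f$ have disjoint supports, and $n\int f^2d\mu\le Cc_0^2\ln n$. The expectation in (5.7) is thus at most $1+Ct^\ell n^{Cc_0^2}$, which tends to $1$ for small $c_0$. This proves the first bound without changing $h$.

If $\nabla r(x)\ne0$, there is a unit vector $e$ with $\langle\nabla g,e\rangle\ge c$ near $h(x)$. Put $s:=(\ln n/n)^{1/(2\gamma+p)}$. Add $c_0s^\gamma\phi((\cdot-x_j)/s)\,e$ to $h$, where $x_j$ is uniform among $cs^{-p}$ points near $x$ that are $s$-separated. Then $f(x_j)\ge cc_0s^\gamma$, and the same computation applies.

**Proof of (ii).** We hide a bump of the link along a randomly displaced level set, in the spirit of the filament problem of Arias-Castro, Donoho and Huo (2006). Put

$$u:=h(x),\qquad q:=\lfloor\gamma\rfloor+1,\qquad s:=n^{-1/(2\beta+\ell+\kappa)},\qquad R:=s^{1/(2\gamma)}.$$

For a shift $\zeta\in[0,1]^p$, let

$$b(y):=c_0\sqrt s\prod_{i=1}^p\sin^{2q}\big(\pi(y_i/R+\zeta_i)\big).$$

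The zeros of $b$ divide $\mathbb R^p$ into half-open cubes $Q$ of side $R$. Call $Q$ *active* if it meets $\{y\in\mathscr X:\|h(y)-u\|\le s\}$, and let $Q_0$ be the cube containing $x$. Take $v_Q$ independent and uniform on $[0,1]$ for the active cubes other than $Q_0$, and $v_Q:=0$ otherwise. With $e_\ell$ the last basis vector of $\mathbb R^\ell$, define

$$\tilde h:=h+\sum_Qv_Q\,b\,\mathbf 1_Q\,e_\ell,\qquad\tilde g:=g+c_0s^\beta\phi((\cdot-u)/s).$$

Since $R^\gamma=\sqrt s$ and $b$ vanishes to order $2q$ on the faces of the cubes, $\tilde h\in\mathscr H_\ell$. On active cubes both $h$ and $\tilde h$ are within $CR$ of $u$, so $g\circ\tilde h=g\circ h$. Hence

$$f:=\tilde g\circ\tilde h-r=c_0s^\beta\phi((\tilde h-u)/s).$$

This function vanishes outside the active cubes, and $f(x)=c_0s^\beta$.

By compactness of the level set, the singular values of $Dh$ are bounded below wherever $h$ is close to $u$. In particular $h(X)$ has a bounded density near $u$. On an active cube, $D\tilde h$ is within $o(1)$ of a constant matrix with singular values bounded below, so the support of $f$ has volume at most $Cs^\ell R^{p-\ell}$ there.

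The variables $W_Q:=2n\varsigma^{-2}\int_Qff'\,d\mu$ are independent. Since $\kappa<1/(2\gamma)$,

$$0\le W_Q\le Cns^{2\beta+\ell}R=Cs^{1/(2\gamma)-\kappa}\to0.$$

The expectation in (5.7) is therefore at most $\exp(2\sum_Q\mathbb EW_Q)$, and it remains to bound $n\int_{\mathscr X\setminus Q_0}(\mathbb Ef)^2d\mu$. For $y\notin Q_0$,

$$\mathbb Ef(y)\le Cs^\beta\min\Big(1,\frac s{b(y)}\Big)\,\mathbf 1\Big\{|h_i(y)-u_i|\le s\text{ for }i<\ell,\ |h_\ell(y)-u_\ell|\le s+b(y)\Big\}.$$

Now take $\zeta$ uniform on $[0,1]^p$. The law of $b(y)$ then does not depend on $y$. Fubini's theorem and the bounded density of $h(X)$ give

$$\mathbb E_\zeta\int_{\mathscr X\setminus Q_0}(\mathbb Ef)^2d\mu\le Cs^{2\beta+\ell}\,\mathbb E_\zeta\min\Big(1,\frac s{b(0)}\Big)\le Cs^{2\beta+\ell+1/(8q)}.$$

The last step uses $\min(1,z)\le z^{1/(4q)}$ and the local integrability of $|\sin|^{-1/2}$. Since $\kappa<1/(8q)$, some choice of $\zeta$ gives $\sum_Q\mathbb EW_Q\to0$. We apply (5.7) with $U'=\{x\}$ and $\varepsilon=c_0s^\beta$.

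**Proof of (iii).** Put $s:=n^{-1/(2\beta+(p+\ell)/2)}$, and define

$$\tilde h(y):=\big(h(y),\,c_1\|y-x\|^2\big),\qquad\tilde g(u,v):=g(u)+c_0s^\beta\phi\big((u-h(x),v)/s\big),$$

where $c_1>0$ is fixed so that $\tilde h\in\mathscr H_{\ell+1}$. The difference $f:=\tilde g\circ\tilde h-r$ satisfies $f(x)=c_0s^\beta$. It is supported in

$$\{y:\|y-x\|\le C\sqrt s,\ \|h(y)-h(x)\|\le s\}.$$

As $Dh(x)$ has rank $\ell$, this set has volume at most $Cs^{\ell+(p-\ell)/2}$. Hence $n\int f^2d\mu\le Cc_0^2$, and (5.7) applies for small $c_0$. □

### 5.4 Proofs of Theorem 4.1 and Corollary 4.2

We work on the event used in the proof of Theorem 3.1 with $\ell=d$. If $\ell>d$, then $r\in\mathscr F_{\ell-1}$. By Lemma 5.2, (5.1) and (5.3), every grid point satisfies $\hat\Delta_\ell\le Ca^{\beta-1}<2\lambda$. Thus $\hat d\le d$. If $x\in\mathscr A_n$, then $\bar x$ is $d$-certified by (5.3), so $\hat d=d$. This proves (i).

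Statement (ii) now follows from Theorem 3.1. Statement (iii) follows from Lemmas 5.3 and 5.4, because $\xi a^{1-\beta}=\rho^{\gamma-\theta(\beta-1)}$ and $\|h(\bar x)-h(x)\|\le C/n$. □

For the corollary, note that the functions in $\mathscr F_p$ are uniformly Lipschitz and that the conditional variances are bounded. A partitioning estimate $\check r$ therefore satisfies $\sup_{\mathscr D_p}\mathbb E\|\check r-r\|_\mu^2\to0$ (Györfi *et al.*, 2002, Theorem 4.3).

Let $\check d$ be the least $\ell$ with $\inf_{f\in\mathscr F_\ell}\|f-\check r\|_\mu^2<\underline\delta/4$, and $\check d:=p$ if there is none. If $P\in\mathscr D(\underline\delta)$ and $\|\check r-r\|^2_\mu<\underline\delta/4$, the triangle inequality gives $\check d=d$. Theorem 3.1 completes the proof. □

## A Standard facts

Every constant below depends only on the dimensions, exponents, degrees and bounds in the corresponding statement.

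**(A1) Hölder calculus.** Let $\gamma>1$ and $0<\alpha\le\gamma$. If $\|f\|_\alpha$ and $\|H\|_\gamma$ are bounded, with $H$ defined on a ball, then $\|f\circ H\|_\alpha$ is bounded. On $\mathbf B(y,s)$, the function $f$ is within $Cs^\alpha$ of its Taylor polynomial of degree $\lfloor\alpha\rfloor$ at $y$. In particular $|S_sf(y)-f(y)|\le Cs^\alpha$.

**(A2) Inverse function theorem.** Let $\Phi:\mathbf B(x,s_0)\subset\mathbb R^j\to\mathbb R^j$ have $\|\Phi\|_\gamma$ and $\|D\Phi(x)^{-1}\|$ bounded, with $\gamma>1$. There are $c>0$ and a map $\Psi:\mathbf B(\Phi(x),c)\to\mathbf B(x,s_0)$ such that $\|\Psi\|_\gamma\le C$ and $\Phi\circ\Psi$ is the identity. Moreover $\Psi\circ\Phi$ is the identity on a ball of fixed radius around $x$.

**(A3) Polynomials.** Let $E$ be a polynomial map and $J$ a real polynomial, both of bounded degree. For any ball $\mathbf B=\mathbf B(x,s)$ and any fixed $k\ge1$,

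$$\|E\|_{\mathbf B(x,ks)}+s\|DE\|_{\mathbf B(x,ks)}\le C\|E\|_{\mathbf B},\qquad\|J\|_{\mathbf B}\|E\|_{\mathbf B}\le C\|JE\|_{\mathbf B}.$$

After rescaling to the unit ball, the first inequality is the equivalence of norms in finite dimension. The second follows by compactness, since a product of non-zero polynomials is non-zero.

**(A4) Deviations.** By (2.1) and the lower bound on $\varphi$, for every integer $k\ge2$,

$$\mathbb E\big|Y\psi(X)/\varphi(X)\big|^k\le k!\,C^k\,\|\psi\|_\infty^{k-1}\|\psi\|_1.$$

Suppose that $\|\psi\|_1$ is bounded, and put $v:=\|\psi\|_\infty\ln n/n$. Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10) shows that for every $A>0$ there is $C_A$ such that

$$\mathbb P\Big(\Big|\Lambda_j(\psi)-\int r\psi\Big|>C_A(\sqrt v+v)\Big)\le n^{-A}.$$
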